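# Second-Order Tail Optimality of the Nudge-Boost Algorithm for Non-Preemptive Scheduling with Job Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a light-tailed M/G/1 queue, the Nudge\*(M) algorithm lowers the prefactor of the response time tail of First-Come-First-Served. The γ-Boost algorithm lowers it further by using arrival times. We determine how much can still be gained when there are finitely many job types and the scheduler knows the types and arrival times.

We introduce Nudge-Boost, an online non-preemptive algorithm that occasionally swaps two consecutive jobs of the γ-Boost schedule. Its probability of a response time above $t$ is that of γ-Boost multiplied by $1-\kappa/t^2+O(t^{-3})$. The constant $\kappa\ge0$ is explicit. It is positive, for instance, if the types are exponential with different means.

We prove that no stationary non-preemptive algorithm with the same size information achieves a larger constant for all large $t$, even if it may idle and knows all future arrival times and types. If each type has a deterministic size, the bound covers preemptive algorithms too. We also find the best uniform relative gain on a window of thresholds that is scaled up to a length $L\to\infty$. Among such algorithms with a tail within a fixed factor of that of γ-Boost, it is asymptotically $4\pi^2\kappa/L^2$.

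## 1. Introduction

A scheduler that wants to avoid long delays tries to keep $P[R>t]$ small for large $t$, where the response time $R$ runs from the arrival of a job to its departure. In an M/G/1 queue with light-tailed (class-I) job sizes, each of the following algorithms satisfies $P[R>t]\sim ce^{-\theta t}$, with the best possible decay rate $\theta$ (Abate et al. 1994, Boxma and Zwart 2007):

- First-Come-First-Served (FCFS);
- Nudge, under which a short job may pass the long job in front of it (Grosof et al. 2021), and its extension by Van Houdt (2022);
- Nudge\*(M), under which a type-1 job passes the waiting type-2 jobs among the previous $M$ arrivals (Charlet and Van Houdt 2026a);
- γ-Boost, which orders the jobs by their arrival time minus a boost that depends on their size or type (Yu and Scully 2024).

These algorithms differ in the prefactor $c$. Charlet and Van Houdt (2026a) say that one algorithm *asymptotically improves* another if its $P[R>t]$ is smaller for all large $t$. They obtain such improvements by lowering $c$, and show that Nudge\*(M) with the right $M$ has the lowest prefactor in a large family of Nudge algorithms. Charlet and Van Houdt (2026b) extend this to any number of types.

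Arrival times make a lower prefactor possible. Yu and Scully (2024) prove that the prefactor $c_B$ of γ-Boost is below that of Nudge\*(M), and that it is optimal when job sizes are known. Harlev et al. (2025) identify the optimal prefactor for unknown sizes in a Markovian job model.

One might expect the sequence of asymptotic improvements to end once the prefactor is optimal, especially as $e^{\theta t}P[R>t]$ converges to $c_B$ exponentially fast under γ-Boost. We show that it does not. The tail

$$c_Be^{-\theta t}\left(1-\frac{\kappa}{t^2}+O(t^{-3})\right)$$

is attainable, and $\kappa$ cannot be replaced by a larger constant within the family of algorithms defined in Section 2.

The reason is as follows. The boosts of γ-Boost are tuned to the rate $\theta$. Suppose that we tune them to $\theta+h(z)$ when the current delay is $z$. Since $\theta$ is the optimal value, the relative loss is only quadratic, namely $\kappa h^2$. The change also moves probability mass along the time axis, and this gives a relative gain $-2\kappa h'$ if $h$ varies. For $h(t)=a/t$ the net gain is $\kappa(2a-a^2)/t^2$, which is largest at $a=1$. Most of the work lies in showing that no other way of reordering jobs does better.

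We make the following contributions, all for finitely many job types.

1. We introduce Nudge-Boost and show that its relative gain over γ-Boost is $\kappa/t^2+O(t^{-3})$ (Theorem 1).
2. We show that the heavy traffic limit of $\theta^2\kappa$ depends only on the probabilities and mean sizes of the types (Proposition 1).
3. We prove that $\kappa$ is optimal among stationary non-preemptive algorithms that know only the type of a job before serving it. When the type determines the size, it is optimal among all stationary algorithms (Theorem 2).
4. For those algorithms whose tail stays within a fixed factor of that of γ-Boost, we show that the best gain on a long window of thresholds is given by a Dirichlet eigenvalue (Theorem 3).

Theorem 2 implies that γ-Boost has the optimal prefactor among these non-preemptive algorithms when only types are known. Charlet and Van Houdt (2026b) mention the optimality of γ-Boost with type information as believed but unproved.

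Several ingredients come from earlier work. Swapping disjoint pairs of consecutive jobs is the idea behind Nudge. The random variable $Y$ of Section 3, and the use of an exponential cost with an interchange argument, are due to Yu and Scully (2024). We use costs whose exponent varies slowly, so that priorities depend on the current delay, as in the generalized $c\mu$ rule of Van Mieghem (1995). The analytic facts behind our constants are classical: Hardy's inequality (Hardy et al. 1952) and the link between Riccati equations and quadratic forms (Hartman 1964, Chapter XI). We are not aware of earlier results on the optimal second-order term of the response time tail in this setting.

Section 2 describes the model and the algorithms. Section 3 analyzes Nudge-Boost and Section 4 evaluates $\kappa$. Section 5 proves optimality, Section 6 treats windows of thresholds and Section 7 concludes. Three lemmas are sketched in the main text and proved in full in the E-companion.

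## 2. Model and Algorithms

Jobs arrive at a single server according to a Poisson process with rate $\lambda$. Independently of everything else, a job is of type $k\in\{1,\dots,d\}$ with probability $p_k>0$, and its size is then distributed as $X_k>0$. Let $X$ be the size of a random job, and let $\tilde S_k$ and $\tilde S$ be the Laplace transforms of $X_k$ and $X$. We assume that $\lambda E[X]<1$ and that there is a $\theta>0$ with

$$\lambda(\tilde S(-\theta)-1)=\theta,\qquad \tilde S(-s)<\infty\ \text{ for some } s>\theta .$$

This holds for every class-I distribution, and in particular for phase-type and bounded job sizes. The case $d=2$ is the model of Charlet and Van Houdt (2026a). Define

$$b_k(s)=\frac1s\log\frac{\tilde S_k(-s)}{\tilde S_k(-s)-1},\qquad b_k=b_k(\theta),\qquad \beta_k=b_k'(\theta),\qquad q_k=\frac{\lambda p_k(\tilde S_k(-\theta)-1)}{\theta}.$$

Let $b=\max_k b_k$ and $\bar\beta=\max_{k,l}|\beta_k-\beta_l|$. The $q_k$ sum to one, and our main constant is a multiple of the variance of $\beta_k$ under this distribution:

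$$\kappa=\frac{\theta^2}{2}\operatorname{Var}_q(\beta_k)=\frac{\theta^2}{4}\sum_{k,l}q_kq_l(\beta_k-\beta_l)^2. \tag{1}$$

**The family $\mathcal A$.** The queue runs on the whole time axis. A *stationary algorithm* is a measurable map from the input to a feasible schedule that commutes with time shifts. It must complete every job and keep the number of jobs present finite. To allow randomization, the input may include an independent random label for each job. A stationary algorithm belongs to $\mathcal A$ if at least one of the following holds.

- **(A1)** It is non-preemptive and, for every time $u$, changing the sizes of jobs that have not started before $u$ does not change the service starts up to and including time $u$.
- **(A2)** Every $X_k$ is deterministic.

Thus an algorithm in $\mathcal A$ may idle, remember the entire past, and know all future arrival times and types. FCFS, γ-Boost and the family of Nudge algorithms of Charlet and Van Houdt (2026a) all belong to $\mathcal A$.

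**γ-Boost.** The *key* of a type-$k$ job is its arrival time minus $b_k$. Whenever the server is free, γ-Boost starts the waiting job with the smallest key. Let $R_B$ be its response time. The tail improvement ratio of an algorithm $A$ over γ-Boost is

$$TIR_A(t)=1-\frac{P[R_A>t]}{P[R_B>t]}.$$

The keys form a Poisson process with rate $\lambda$ and independent types. We number the jobs by increasing key. Job $n\in\mathbb Z$ has key $\tau_n$, type $k_n$, size $x_n$, completion time $C_n$ and response time $R_n$. We take job 0 to be the typical job, with $\tau_0=0$. The triples $(\tau_{n+1}-\tau_n,k_n,x_n)$ are then i.i.d., the system as seen from job $n$ has the same law for every $n$, and $R_A$ is distributed as $R_0$.

**Nudge-Boost.** This algorithm has two parameters, a function $h$ and a function $\omega\geq0$, such that

- **(C1)** $h(z)=0$ for $z<b+2$;
- **(C2)** if $h(z)\ne0$, then $\bar\beta|h(z')|\le\omega(z)\le1$ for all $z'\ge z-1$.

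Suppose the server must select a job at time $u$. Let $i,j,j'$ be the waiting jobs with the three smallest keys, in this order, and let $z=u-\tau_i$. Set $\tau_{j'}=\infty$ if only two jobs are waiting. If $j$ exists and

$$\tau_j-\tau_i<(\beta_{k_j}-\beta_{k_i})\,h(z)\qquad\text{and}\qquad \tau_{j'}-\tau_j>\omega(z), \tag{2}$$

then the server serves $j$ and then $i$. Otherwise it serves $i$.

The first condition says that, to first order in $h$, the boosts $b_k(\theta+h(z))$ would put $j$ before $i$. The second keeps swapped pairs from overlapping. Nudge-Boost is online, non-preemptive and work conserving, and it uses only types and arrival times.

Unless stated otherwise, constants denoted by $K$ or hidden in $O(\cdot)$ depend only on $\lambda$, the $p_k$ and the job size distributions.

## 3. The Tail Improvement Ratio of Nudge-Boost

We first need the tail of γ-Boost with an error term. Let $Z$ be the workload at time 0 under a work conserving algorithm. Let $V$ be the total size of the jobs $n<0$ that arrive after time 0, and set $Y=Z+V$. Jobs $n\ge0$ arrive after time 0, so $Y$ is independent of their keys, types and sizes.

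**Lemma 1.** *If $Z>b$, then γ-Boost starts job 0 at time $Y$, and starts no job $n\ge1$ earlier. There are $\epsilon>0$ and $c_Y>0$ such that $\tilde S(-\theta-2\epsilon)<\infty$ and*

$$P[Y>t]=c_Ye^{-\theta t}+O(e^{-(\theta+\epsilon)t}).$$

*With $c_B=c_Y\theta/\lambda$, both $P[R_B>t]$ and $P[Y+x_0-b_{k_0}>t]$ equal $c_Be^{-\theta t}+O(e^{-(\theta+\epsilon)t})$.*

*Proof.* The idea is that job 0 waits exactly for the work with a smaller key, unless it meets a nearly empty system. The error term comes from the Pollaczek–Khinchine formula. Section EC.1 gives the details. ∎

The effect of a swap is described by the functions

$$P_{kl}(u)=P[X_k-b_k\le u<X_k+X_l-b_k],\qquad \nu_{kl}(u)=e^{\theta u}P_{kl}(u).$$

Here and below the two sizes are independent, also when $k=l$. Note that $\nu_{kl}(u)=0$ for $u<-b$ and that $\nu_{kl}(u)\le Ke^{-\epsilon u}$.

**Lemma 2.** *Let $N_{kl}=(\tilde S_k(-\theta)-1)(\tilde S_l(-\theta)-1)/\theta$. Then*

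$$\int\nu_{kl}(u)\,du=N_{kl}=N_{lk},\qquad \int u\,(\nu_{kl}(u)-\nu_{lk}(u))\,du=\theta N_{kl}(\beta_k-\beta_l), \tag{3}$$

*and for every real $x$,*

$$\lambda^2\theta\sum_{k,l}p_kp_lN_{kl}\left[((\beta_l-\beta_k)x)^+\right]^2=2\kappa x^2. \tag{4}$$

*Proof.* For $s$ near $\theta$,

$$\int e^{su}P_{kl}(u)\,du=e^{-sb_k}\tilde S_k(-s)\frac{\tilde S_l(-s)-1}{s}=e^{s(b_k(s)-b_k)}\,\frac{(\tilde S_k(-s)-1)(\tilde S_l(-s)-1)}{s}.$$

The last fraction is symmetric in $k$ and $l$. The factor before it has value 1 and derivative $\theta\beta_k$ at $s=\theta$. This gives (3). Equation (4) follows from (1) and $\lambda^2p_kp_lN_{kl}=\theta q_kq_l$. ∎

**Lemma 3.** *Let $h$ and $\omega$ satisfy (C1) and (C2). Let $\eta>0$ be sufficiently small and $t\ge1/\eta$. Suppose that on $[t-\eta^{-1/2},t+\eta^{-1/2}]$ the function $h$ is $C^2$, the function $\omega$ is $C^1$, and*

$$|h|,\,\omega\le\eta,\qquad |h'|,\,|\omega'|\le\eta^2,\qquad |h''|\le\eta^3.$$

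*Then Nudge-Boost satisfies*

$$TIR(t)=-\kappa\,\big(2h'(t)+h(t)^2\big)+O(\eta^3).$$

*Proof.* We give the idea here and the full proof in Section EC.2. By (3), swapping jobs with equal keys at a constant rate has no effect on the prefactor. A rate that varies with the delay gives the term $2h'$, through the first moment in (3). The keys of swapped jobs are in fact of order $h$ apart, and this gives the term $h^2$. ∎

**Theorem 1.** *Let $z^*=\max(b+2,2\bar\beta)$. Set $h(z)=1/z$ and $\omega(z)=2\bar\beta/z$ for $z\ge z^*$, and set both to zero for $z<z^*$. Then Nudge-Boost satisfies*

$$TIR(t)=\frac{\kappa}{t^2}+O(t^{-3}).$$

*In particular, it asymptotically improves γ-Boost whenever $\kappa>0$.*

*Proof.* Condition (C1) is clear. Condition (C2) holds because $z'\ge z-1\ge z/2$ when $z\ge z^*$. For large $t$, Lemma 3 applies with $\eta=K/t$ and $K$ large enough. Finally, $-2h'(t)-h(t)^2=1/t^2$. ∎

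The same proof applies to $h(z)=1/z+1/(z\log z)$, with $\omega(z)=4\bar\beta/z$ and $z^*=\max(b+2,4\bar\beta,3)$. It gives

$$TIR(t)=\frac{\kappa}{t^2}+\frac{\kappa}{t^2\log^2t}+O(t^{-3}).$$

So gains of lower order remain possible. What cannot be improved is the coefficient of $t^{-2}$.

## 4. Heavy Traffic Regime

By (1), $\kappa=0$ only when all $\beta_k$ coincide. We now evaluate $\kappa$ in two special cases and in heavy traffic.

**Proposition 1.**

1. *If every $X_k$ is exponential, then $\theta^2\kappa=\frac12\operatorname{Var}_q(\log E[X_k])$ at every load.*
2. *If the $X_k$ are deterministic and not all equal, then $\kappa>0$.*
3. *Fix the $p_k$ and the size distributions, with $E[X]=1$. As $\lambda\to1^-$, $\theta^2\kappa$ converges to half the variance of $\log E[X_k]$ under the weights $p_kE[X_k]$. For two types this limit is*

$$\frac12\,p_1E[X_1]\,p_2E[X_2]\,\log^2\frac{E[X_2]}{E[X_1]}.$$

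*Proof.* We have $\theta^2\kappa=\frac12\operatorname{Var}_q(\theta^2\beta_k)$, and differentiation gives

$$\theta^2\beta_k=\log\frac{\tilde S_k(-\theta)-1}{\tilde S_k(-\theta)}-\frac{\theta E[X_ke^{\theta X_k}]}{\tilde S_k(-\theta)(\tilde S_k(-\theta)-1)}.$$

For exponential $X_k$ this equals $\log(\theta E[X_k])-1$. For $X_k=x$ it equals $\log(1-e^{-\theta x})-\theta x/(e^{\theta x}-1)$, which is strictly increasing in $x$.

As $\lambda\to1^-$ we have $\theta\to0$ and $\tilde S_k(-\theta)=1+\theta E[X_k]+o(\theta)$. Hence $\theta^2\beta_k=\log(\theta E[X_k])-1+o(1)$ and $q_k\to p_kE[X_k]$. ∎

The natural scale for thresholds is $1/\theta$, and the gain in Theorem 1 can be written as $\theta^2\kappa/(\theta t)^2$. For $p_1=9/10$ and $E[X_2]/E[X_1]=10$, the coefficient $\theta^2\kappa$ tends to about $0.66$ in heavy traffic. In contrast, the advantage of γ-Boost over Nudge\*(M) in the prefactor vanishes in this limit (Charlet and Van Houdt 2026a, Corollary 1). In both statements $t$ tends to infinity before $\lambda$ tends to one.

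## 5. Optimality of Nudge-Boost within the Family $\mathcal A$

We proceed in three steps. Lemma 4 bounds weighted averages of the tail of any algorithm in $\mathcal A$. Lemma 5 chooses weights that are concentrated on a window. Theorem 2 then lets the window grow.

Call $w:\mathbb R\to(0,\infty)$ an *$\eta$-weight* if it is integrable and $C^2$, with $|w'|\le\eta w$ and $|w''|\le\eta^2w$.

**Lemma 4.** *There are constants $K$ and $\eta_0>0$ such that, for every $A\in\mathcal A$, every $\eta\le\eta_0$ and every $\eta$-weight $w$,*

$$\int_0^\infty w(t)\left(1-\frac{P[R_A>t]}{c_Be^{-\theta t}}\right)dt\ \le\ \kappa\int_0^\infty\frac{w'(t)^2}{w(t)}\,dt+K\eta^3\int_0^\infty w(t)\,dt+Kw(0). \tag{5}$$

*Proof.* We outline the argument, which is given in full in Section EC.3. Charge each job a cost $g(R)$, where $g'(t)=w(t)e^{\theta t}$. When a job passes a job with a smaller key, its saving can exceed the other job's loss only if the two keys are within $O(\eta)$ of each other.

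We shift the keys slightly, at a relative cost $O(\eta^3)$, so that each job has at most one successor this close. An algorithm could try to enlarge the gain from such a pair by first delaying it. We show that this delay costs more than it yields. What remains is the gain from swapping close pairs where they stand, which is the first term on the right of (5). ∎

For $H>1$, let $\mathcal A_H$ be the set of algorithms $A\in\mathcal A$ with $P[R_A>t]\le H\,P[R_B>t]$ for all $t$. Fix $0<\alpha_1<\alpha_2$ and a positive $C^1$ function $\varphi$ on $[\alpha_1,\alpha_2]$, which describes the desired shape of the gain. Define

$$OPT(T)=T^2\sup_{A\in\mathcal A_H}\ \inf_{\alpha_1T\le t\le\alpha_2T}\frac{TIR_A(t)}{\varphi(t/T)},\qquad \Lambda=\inf_\psi\frac{\int_{\alpha_1}^{\alpha_2}\psi'(s)^2\,ds}{\int_{\alpha_1}^{\alpha_2}\varphi(s)\psi(s)^2\,ds}.$$

The last infimum is over nonzero Lipschitz functions that vanish at both end points. It does not change if we allow only smooth functions with compact support in $(\alpha_1,\alpha_2)$. Thus $\Lambda$ is the smallest Dirichlet eigenvalue of $-\psi''=\Lambda\varphi\psi$.

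**Lemma 5.** $\limsup_{T\to\infty}OPT(T)\le4\kappa\Lambda$.

*Proof.* Fix a nonzero smooth $\psi$ with compact support in $(\alpha_1,\alpha_2)$. Let $\eta=T^{-3/4}$ and

$$w(t)=\int\psi\Big(\frac{t-u}{T}\Big)^2Q(u)\,du,\qquad Q(u)=\frac{\eta}{\pi\cosh(\eta u)}.$$

The function $Q$ is a probability density with $|Q'|\le\eta Q$ and $|Q''|\le\eta^2Q$. Hence $w$ is an $\eta$-weight and $\int w=T\int\psi^2$. By the Cauchy–Schwarz inequality,

$$w'(t)^2\le w(t)\,\frac4{T^2}\int\psi'\Big(\frac{t-u}T\Big)^2Q(u)\,du,\qquad\text{so}\qquad\int\frac{w'^2}{w}\le\frac4T\int\psi'^2.$$

Since $\eta T=T^{1/4}$, we have $w(Ts)\to\psi(s)^2$ uniformly in $s$. For the same reason, $w(0)$ and the integral of $w$ outside $[\alpha_1T,\alpha_2T]$ decay faster than any power of $T$. As $\eta^3T=T^{-5/4}$, the right side of (5) is at most $(4\kappa/T)\int\psi'^2+o(1/T)$.

Now suppose that $A\in\mathcal A_H$ satisfies $TIR_A(t)\ge x\,\varphi(t/T)/T^2$ on the window. By Lemma 1, the bracket in (5) is at least $-KH$ for all $t\ge0$, and it differs from $TIR_A(t)$ by at most $KHe^{-\epsilon t}$. The left side of (5) is therefore at least

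$$\frac xT\int_{\alpha_1}^{\alpha_2}w(Ts)\varphi(s)\,ds-o(1/T),$$

uniformly in $A$. It follows that $x\le4\kappa\int\psi'^2/\int\varphi\psi^2+o(1)$. Taking the infimum over $\psi$ completes the proof. ∎

**Theorem 2.** *Every algorithm $A\in\mathcal A$ satisfies*

$$\liminf_{t\to\infty}\ t^2\,TIR_A(t)\le\kappa .$$

*The Nudge-Boost algorithm of Theorem 1 attains equality.*

*Proof.* Suppose that $t^2\,TIR_A(t)\ge\kappa'>\kappa$ for all $t\ge t_0$. Then $A\in\mathcal A_H$ with $H=2/P[R_B>t_0]$. Take $\varphi(s)=1/s^2$ on $[1,\alpha]$, so that $OPT(T)\ge\kappa'$ for $T\ge t_0$.

The function $\sqrt s\,\sin(\pi\log s/\log\alpha)$ is a Dirichlet eigenfunction that is positive on $(1,\alpha)$. Its eigenvalue is

$$\Lambda=\frac14+\frac{\pi^2}{\log^2\alpha}. \tag{6}$$

Lemma 5 gives $\kappa'\le\kappa(1+4\pi^2/\log^2\alpha)$, which is false for large $\alpha$. ∎

In particular, $\limsup_{t\to\infty} e^{\theta t}P[R_A>t]\ge c_B$ for every $A\in\mathcal A$.

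## 6. Optimal Gains on a Window of Thresholds

Larger gains are possible if only a window of thresholds matters. The next theorem shows that Lemma 5 is exact for every shape $\varphi$.

**Theorem 3.** *For every $H>1$, all $0<\alpha_1<\alpha_2$ and every positive $C^1$ function $\varphi$ on $[\alpha_1,\alpha_2]$,*

$$\lim_{T\to\infty}OPT(T)=4\kappa\Lambda .$$

*The limit is the same if the supremum is restricted to the Nudge-Boost algorithms in $\mathcal A_H$.*

*Proof.* By Lemma 5 we only need a construction. Fix $0<\Lambda'<\Lambda$. Constants in this proof may also depend on $\Lambda'$, $\varphi$, $\alpha_1$ and $\alpha_2$.

The solution of $-\psi''=\Lambda'\varphi\psi$ with $\psi(\alpha_1)=0$ and $\psi'(\alpha_1)=1$ has no zero in $(\alpha_1,\alpha_2]$. Otherwise, cutting it off at that zero would give a function whose quotient in the definition of $\Lambda$ equals $\Lambda'$. Adding a small multiple of a solution that is positive at $\alpha_1$ gives a solution $\psi$ that is positive on all of $[\alpha_1,\alpha_2]$.

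Extend $2\psi'/\psi$ to a $C^2$ function $\chi$ with compact support in $(\alpha_1/2,\infty)$. On $[\alpha_1,\alpha_2]$ we have

$$-2\chi'-\chi^2=-4\psi''/\psi=4\Lambda'\varphi.$$

Set $h(z)=\chi(z/T)/T$ and let $\omega$ be the constant $\bar\beta\max|h|$. Conditions (C1) and (C2) hold for large $T$. Lemma 3 applies to all $t\ge\alpha_1T/4$, with $\eta=K/T$ and $K$ large enough. It gives $TIR(t)=O(T^{-2})$ uniformly in these $t$, and

$$TIR(t)=4\kappa\Lambda'\,\varphi(t/T)/T^2+O(T^{-3})\qquad\text{for }\alpha_1T\le t\le\alpha_2T.$$

Only swapped jobs have a different response time than under γ-Boost (Section EC.2), and they have already waited at least $\alpha_1T/2-b-1$. Hence, for large $T$, we have $TIR(t)=0$ for $t<\alpha_1T/4$, and the algorithm belongs to $\mathcal A_H$. Now let $\Lambda'$ increase to $\Lambda$. ∎

Two choices of $\varphi$ give closed forms.

- For $\varphi=1$ we have $\Lambda=\pi^2/(\alpha_2-\alpha_1)^2$. The best uniform gain on a window of length $L=(\alpha_2-\alpha_1)T$ is therefore asymptotically $4\pi^2\kappa/L^2$.
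- For $\varphi(s)=1/s^2$, equation (6) applies. The best lower bound on $t^2\,TIR(t)$ over $[T,\alpha T]$ tends to $\kappa(1+4\pi^2/\log^2\alpha)$.

## 7. Conclusions and Future Work

The improvements obtained by Nudge, Nudge\*(M) and γ-Boost can be continued after the prefactor has reached its minimum. With finitely many types, the largest coefficient of $t^{-2}$ in the relative gain that an algorithm in $\mathcal A$ can sustain is $\kappa$. Swapping disjoint pairs of consecutive jobs is enough to attain it.

Our results are asymptotic, and we do not claim that Nudge-Boost improves γ-Boost for every $t$. We have not treated known job sizes with a continuous distribution, where the boosts can be unbounded. It also remains open whether Theorem 3 holds without the restriction to $\mathcal A_H$, and what the order of the optimal gain is when $\kappa=0$.

# E-companion

## EC.1. Proof of Lemma 1

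**The workload.** Let $\rho=\lambda E[X]$ and

$$\Phi(s)=\lambda\int_0^\infty e^{sx}P[X>x]\,dx=\frac{\lambda(\tilde S(-s)-1)}{s}.$$

The Pollaczek–Khinchine formula $E[e^{sZ}]=(1-\rho)/(1-\Phi(s))$ gives

$$\int_0^\infty e^{st}P[Z>t]\,dt=\frac{\Phi(s)-\rho}{s(1-\Phi(s))},\qquad \operatorname{Re}s<\theta .$$

We have $\Phi(\theta)=1$ and $\Phi'(\theta)>0$, while $|\Phi(s)|<1$ for all other $s$ with $\operatorname{Re}s\le\theta$. Moreover, $\Phi(s)=O(1/|s|)$ in a slightly larger half plane. So for small $\epsilon>0$, the only singularity of the right side in $\operatorname{Re}s\le\theta+2\epsilon$ is a simple pole at $\theta$. Write its principal part as $c_Z/(\theta-s)$, where $c_Z>0$. For large $|s|$ the right side is $-\rho/s+O(|s|^{-2})$.

Subtract the transform of $c_Ze^{-\theta t}+(\rho-c_Z)e^{-(\theta+2\epsilon)t}$. The difference is analytic for $\operatorname{Re}s<\theta+2\epsilon$ and is $O(|s|^{-2})$. Inverting it along $\operatorname{Re}s=\theta+\epsilon$ yields

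$$P[Z>t]=c_Ze^{-\theta t}+O(e^{-(\theta+\epsilon)t}).$$

This estimate holds trivially for $t<0$. It is therefore preserved when we add an independent random variable $W$ with $E[e^{(\theta+\epsilon)W}]<\infty$, and the prefactor is multiplied by $E[e^{\theta W}]$.

We apply this first to $V$, which is compound Poisson and independent of $Z$. We then apply it to $x_0-b_{k_0}$, for which

$$E[e^{\theta(x_0-b_{k_0})}]=\sum_kp_k(\tilde S_k(-\theta)-1)=\theta/\lambda .$$

This proves the estimates for $Y$ and for $Y+x_0-b_{k_0}$.

**The schedule.** All jobs present at time 0 have a negative key, and all jobs $n\le0$ have arrived by time $b$. If $Z>b$, then γ-Boost works without interruption on jobs $n<0$ until they are all finished, at time $Y$. It then starts job 0, so $R_0=Y+x_0-b_{k_0}$.

Suppose instead that $Z\le b$. Let $U$ be the total size of the jobs that arrive in $(0,b+1]$, including job 0. From the arrival of job 0 until its completion, the server is busy with jobs that arrived by time $b$. So both $R_0$ and $Y+x_0-b_{k_0}$ are at most $2b+U$. As $E[e^{(\theta+\epsilon)U}]<\infty$,

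$$P[2b+U>t]=O(e^{-(\theta+\epsilon)t}), \tag{EC.1}$$

and the estimate for $R_B$ follows. ∎

## EC.2. Proof of Lemma 3

**Step 1: coupling with γ-Boost.** Run γ-Boost, and call job $i$ *marked* if (2) holds when $i$ starts. In that case $z\ge b+2$ by (C1), so every job with key at most $\tau_i+2$ has arrived. By (C2) we have $\tau_j<\tau_i+1$. Hence γ-Boost serves $j$ directly after $i$.

Job $j$ is not marked. Indeed, when it starts, its value of $z$ is some $z'\ge z-1$. If it were marked, (C2) would give a waiting job with key in $(\tau_j,\tau_j+\omega(z))$. This key is below $\tau_i+2$, so the job was already waiting when $i$ started. This contradicts the second condition in (2).

By induction over each busy period, the Nudge-Boost schedule is obtained from the γ-Boost schedule by swapping every marked job with the job served next. These pairs are disjoint.

**Step 2: an integral formula.** By stationarity, we may attribute the effect of a swap on both jobs to the marked job. Let

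$$a_{kl}(z)=((\beta_l-\beta_k)h(z))^+\le1.$$

Suppose $Z>b$. By Lemma 1 and Step 1, job 0 is marked if and only if

$$\tau_1<a_{k_0k_1}(Y)\qquad\text{and}\qquad\tau_2-\tau_1>\omega(Y),$$

and its partner is then job 1. The swap raises the response time of job 0 from $Y+x_0-b_{k_0}$ to $Y+x_0+x_1-b_{k_0}$. It lowers that of job 1 from $Y-\tau_1+x_0+x_1-b_{k_1}$ to $Y-\tau_1+x_1-b_{k_1}$.

Suppose $Z\le b$. The partner of job 0, if any, arrives by time $b+1$, so both jobs have response time at most $2b+U$ in either schedule. When $\tau_1<1$, the same bound holds for the four expressions above. By (EC.1), using the description for $Z>b$ in all cases causes an error $O(e^{-(\theta+\epsilon)t})$.

Writing $R$ for the response time of Nudge-Boost, we obtain

$$P[R>t]-P[R_B>t]=E[F(Y)]+O(e^{-(\theta+\epsilon)t}),$$

where

$$F(z)=\sum_{k,l}p_kp_l\,e^{-\lambda\omega(z)}\int_0^{a_{kl}(z)}\lambda e^{-\lambda y}\big(P_{kl}(t-z)-P_{lk}(t-z+y)\big)\,dy .$$

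Let $r=\eta^{-1/2}$. We have $F(z)=0$ for $z>t+b+1$, and $|F(z)|\le Ke^{-(\theta+\epsilon)(t-z)}$ for all $z$. Hence the event $Y\le t-r$ contributes $O(e^{-\theta t-\epsilon r})$.

On $(t-r,t+r]$ the function $F$ is bounded and has total variation $O(1)$, because each $P_{kl}$ is a difference of two distribution functions. By Lemma 1 and integration by parts, we may replace the law of $Y$ on this interval by the density $c_Y\theta e^{-\theta z}$, with an error $O(e^{-(\theta+\epsilon)(t-r)})$.

Since $t\ge r^2$, all these errors are $O(\eta^3e^{-\theta t})$. Using $c_Y\theta=\lambda c_B$, we find

$$\frac{P[R>t]-P[R_B>t]}{c_Be^{-\theta t}}=\lambda\int_{-r}^re^{\theta u}F(t-u)\,du+O(\eta^3)=\lambda I_1+\lambda I_2+O(\eta^3). \tag{EC.2}$$

Here $I_1$ and $I_2$ correspond to the two brackets in

$$P_{kl}(u)-P_{lk}(u+y)=\big[P_{kl}(u)-P_{lk}(u)\big]+\big[P_{lk}(u)-P_{lk}(u+y)\big].$$

Below we extend integrals over $[-r,r]$ to the real line. This costs $O(e^{-\epsilon r/2})=O(\eta^3)$.

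**Step 3: the term $I_1$.** Combining the terms $(k,l)$ and $(l,k)$ gives

$$I_1=\frac12\sum_{k,l}p_kp_l\int_{-r}^r(\nu_{kl}(u)-\nu_{lk}(u))\,\Pi_{kl}(t-u)\,du,$$

where

$$\Pi_{kl}(z)=e^{-\lambda\omega(z)}\,\xi\big(\lambda(\beta_l-\beta_k)h(z)\big),\qquad \xi(x)=\operatorname{sign}(x)(1-e^{-|x|}).$$

As $\xi'(x)=e^{-|x|}$, the assumptions give $\Pi_{kl}'(z)=\lambda(\beta_l-\beta_k)h'(z)+O(\eta^3)$ on $[t-r,t+r]$. Since $|h''|\le\eta^3$,

$$\Pi_{kl}(t-u)=\Pi_{kl}(t)+\lambda(\beta_k-\beta_l)h'(t)\,u+O\big(\eta^3(|u|+u^2)\big).$$

By (3), the constant term integrates to zero. By (3) and (4),

$$\lambda I_1=\frac{\lambda^2\theta}2\sum_{k,l}p_kp_lN_{kl}(\beta_k-\beta_l)^2\,h'(t)+O(\eta^3)=2\kappa h'(t)+O(\eta^3).$$

**Step 4: the term $I_2$.** Only values $y\le y_0=\bar\beta\eta$ occur. For these values,

$$|P_{lk}(u)-P_{lk}(u+y)|\le P[u<X_l-b_l\le u+y_0]+P[u<X_l+X_k-b_l\le u+y_0].$$

The integral of the right side against $(1+|u|)e^{\theta u}$ is $O(\eta)$. We may therefore replace $e^{-\lambda\omega(t-u)-\lambda y}=1+O(\eta)$ by 1, with an error $O(\eta^3)$. We may also replace $a_{kl}(t-u)=a_{kl}(t)+O(\eta^2|u|)$ by $a_{kl}(t)$, with an error of the same order. Next,

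$$\int e^{\theta u}(P_{lk}(u)-P_{lk}(u+y))\,du=N_{kl}(1-e^{-\theta y})=N_{kl}\theta y+O(y^2).$$

Hence, by (4),

$$\lambda I_2=\frac{\lambda^2\theta}2\sum_{k,l}p_kp_lN_{kl}\,a_{kl}(t)^2+O(\eta^3)=\kappa h(t)^2+O(\eta^3).$$

The lemma follows from (EC.2) and $P[R_B>t]=c_Be^{-\theta t}(1+O(e^{-\epsilon t}))$. ∎

## EC.3. Proof of Lemma 4

Throughout, $\eta\le\min(\theta,\epsilon)/2$ is sufficiently small. In this section we write

$$h=w'/w,\qquad f(t)=w(t)e^{\theta t},\qquad g(t)=\int_{-\infty}^tf(u)\,du .$$

For $u\ge0$, both $f(t+u)/f(t)$ and $g(t+u)/g(t)$ lie between $e^{(\theta-\eta)u}$ and $e^{(\theta+\eta)u}$. In particular, $f$ is increasing. We have

$$E[g(R_A)]=g(0)+\int_0^\infty f(t)P[R_A>t]\,dt,\qquad g(0)\le2w(0)/\theta. \tag{EC.3}$$

We may assume that $E[g(R_A)]<\infty$, since otherwise the left side of (5) is $-\infty$.

**Step 1: the gain from one swap.** Define

$$G_k(z)=E[g(z+X_k-b_k)],$$

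$$\Gamma_{kl}(z)=E[G_k(z+X_l)]-G_k(z)=e^{\theta z}\int w(z+u)\nu_{kl}(u)\,du,$$

$$\Delta_{kl}(z,y)=\Gamma_{lk}(z-y)-\Gamma_{kl}(z).$$

Consider a type-$k$ job with key 0 that is about to start at time $z$, followed by a type-$l$ job with key $y$. Then $\Delta_{kl}(z,y)$ is the expected decrease in their total cost if they are swapped.

We claim that there are constants $K_1,K_2>0$ such that, with $m=K_2\eta$,

$$\Delta_{kl}(z',y)^+\le\Delta_{kl}(z,y)^++K_1\eta\,\big(G_k(z')-G_k(z)\big)\qquad(z'\ge z,\ y\ge0), \tag{EC.4}$$

$$\Gamma_{lk}(z-y)\le(1-K_1\eta)\,\Gamma_{kl}(z)\qquad(y\ge m), \tag{EC.5}$$

$$\Delta_{kl}(z,y)=\theta N_{kl}f(z)\big((\beta_l-\beta_k)h(z)-y+O(\eta^2)\big)\qquad(0\le y\le m). \tag{EC.6}$$

Taylor's formula gives

$$w(z+u)=w(z)\big(1+h(z)u+O(\eta^2u^2e^{\eta|u|})\big). \tag{EC.7}$$

So both $\Gamma_{kl}(z)$ and $\Gamma_{lk}(z)$ equal $N_{kl}f(z)(1+O(\eta))$. Their logarithmic derivatives lie in $[\theta-\eta,\theta+\eta]$. For $y\ge0$ it follows that

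$$\partial_z\Delta_{kl}(z,y)\le(\theta+\eta)\Gamma_{lk}(z)-(\theta-\eta)\Gamma_{kl}(z)\le K\eta f(z).$$

As $G_k'(z)\ge f(z-b)\ge e^{-2\theta b}f(z)$, this proves (EC.4) and fixes $K_1$.

For $y\ge m$ we have $\Gamma_{lk}(z-y)\le e^{-\theta m/2}(1+K\eta)\Gamma_{kl}(z)$. This gives (EC.5) if we first take $K_2$ large and then $\eta$ small. Finally, inserting (EC.7) in both terms of $\Delta_{kl}$ and using (3) gives (EC.6).

Note that (EC.5) and (EC.6) imply $\Delta_{kl}(z,y)^+\le K\eta f(z)$ for all $y\ge0$.

**Step 2: separating the keys.** Define

$$\tau_n'=\sup_{r\in\{0,1,2,\dots\}}(\tau_{n-2r}+rm),\qquad\delta_n=\tau'_n-\tau_n\ge0 .$$

These are finite for $m<2/\lambda$ and do not depend on the job sizes. The sequence $\tau'_n$ is nondecreasing and $\tau'_{n+2}\ge\tau'_n+m$. So $y_j=\tau'_j-\tau'_0$ satisfies $y_1\ge0$, and $y_j\ge m$ for $j\ge2$. Note that $\tau'_0=\delta_0$.

For $r\ge1$, let $\mathcal E_r$ be the event that at least $2r$ jobs other than job 0 have a key in $(-rm,rm)$. Then $\delta_0\le\sum_{r\ge1}rm\,1(\mathcal E_r)$. Moreover, if $\delta_0>0$ or $\delta_1>0$, then some $\mathcal E_r$ occurs.

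We use the multivariate Mecke formula (Last and Penrose 2017, Chapter 4). It states that the expected sum of a nonnegative functional over ordered $n$-tuples of distinct Poisson points equals the integral, over $n$ points with respect to the intensity measure, of its expectation with those points added to the process.

Bound $1(\mathcal E_r)$ by the number of sets of $2r$ such jobs. Adding jobs increases $Y$ by at most their total size. Hence

$$E[f(Y)1(\mathcal E_r)]\le\frac{(2\lambda rm)^{2r}}{(2r)!}\,\tilde S(-\theta-\eta)^{2r}E[f(Y)]\le(K\eta)^{2r}E[f(Y)].$$

Summing over $r$ yields

$$E[\delta_0f(Y)]\le K\eta^3E[f(Y)],\qquad E[f(Y)1(\delta_0+\delta_1>0)]\le K\eta^2E[f(Y)]. \tag{EC.8}$$

**Step 3: the cost of an arbitrary algorithm.** Write $i\prec j$ if $A$ completes job $i$ before job $j$, with ties broken by index. Let $\sigma_j$ be $C_j-x_j$ minus the total service that the jobs $i\succ j$ have received by time $C_j$. For a non-preemptive algorithm, $\sigma_j$ is simply the start time of job $j$. Define

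$$v_{nj}=\sigma_j+\sum_{i<n,\ i\succ j}x_i,\qquad J=\{j\ge1:j\prec0\},\qquad z_j=v_{0j}\quad\text{for } j\in J\cup\{0\}.$$

Thus $J$ is the set of jobs with a larger key that pass job 0.

Let $Y_A$ be the unfinished work at time 0, under $A$, of all jobs $n<0$, whether they have arrived or not. No algorithm has a smaller workload than a work conserving one, so $Y_A\ge Y$. Let $I(u)$ be the idle time of $A$ in $[0,u]$. Splitting $[0,C_j]$ into idle time, service to jobs $i<0$ and service to jobs $i\ge0$ gives

$$z_j=Y_A+I(C_j)+\sum_{i\ge1,\ i\prec j}x_i\qquad\text{for }j\in J\cup\{0\}.$$

This has two consequences:

- **(a)** the intervals $(z_j,z_j+x_j)$, $j\in J$, are disjoint and contained in $[Y,z_0]$, and $z_0\ge Y$;
- **(b)** $z_0+x_0\le\max_{n\le0}C_n$.

We also need an independence property. Under (A1), changing $x_0$ and $x_j$ does not affect the service starts up to and including the first start of one of these two jobs. So neither the event $j\in J$ nor, on this event, the value $z_j$ depends on $(x_0,x_j)$. Likewise, $z_0$ does not depend on $x_0$. Given the keys and types, we may therefore average over these sizes. Under (A2) the sizes are constants and there is nothing to check.

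Let $g_j(v)=g(v-\tau'_j-b_{k_j})$. Since $\sigma_0+x_0\le C_0$ and $\delta_0\geq0$, we have $g(R_0)\ge g_0(\sigma_0+x_0)$. Listing the jobs $n<0$ with $n\succ0$ by increasing index gives the telescoping sum

$$g_0(z_0+x_0)-g_0(\sigma_0+x_0)=\sum_{n<0,\ n\succ0}\big(g_0(v_{n0}+x_n+x_0)-g_0(v_{n0}+x_0)\big). \tag{EC.9}$$

The first term on the left has a finite mean, and hence so do the others. Indeed, $\tau'_0\ge\tau_n+m\lfloor|n|/2\rfloor$ for $n\le0$, so (b) and stationarity give

$$E[g_0(z_0+x_0)]\le\sum_{n\le0}E\big[g(R_n+b-m\lfloor|n|/2\rfloor)\big]\le K\,E[g(R_A)]\sum_{n\le0}e^{-\theta m\lfloor|n|/2\rfloor/2}<\infty .$$

By stationarity, the term of (EC.9) for the pair $(n,0)$ has the same mean as the corresponding term for the pair $(0,j)$ with $j=-n$. That term is

$$1(j\in J)\big(g_j(z_j+x_0+x_j)-g_j(z_j+x_j)\big).$$

Averaging over the sizes, we obtain

$$E[g(R_A)]\ge E[G_{k_0}(z_0-\delta_0)]-E\sum_{j\in J}\Gamma_{k_jk_0}(z_j-\delta_0-y_j). \tag{EC.10}$$

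**Step 4: only job 1 can yield a gain.** Set

$$D=G_{k_0}(z_0-\delta_0)-G_{k_0}(Y-\delta_0),$$

$$D_j=1(j\in J)\big(G_{k_0}(z_j+x_j-\delta_0)-G_{k_0}(z_j-\delta_0)\big).$$

By Step 3, $E[D]<\infty$ and $E[D_j]=E[1(j\in J)\Gamma_{k_0k_j}(z_j-\delta_0)]$. Since $G_{k_0}$ is increasing, (a) gives

$$\sum_{j\ge2}D_j\le D-D_1,\qquad 1(1\in J)\big(G_{k_0}(z_1-\delta_0)-G_{k_0}(Y-\delta_0)\big)\le D-D_1 .$$

By (EC.5), the terms $j\ge2$ of the sum in (EC.10) have total mean at most $(1-K_1\eta)E[D-D_1]$.

On the event $1\in J$, the term $j=1$ equals $\Gamma_{k_0k_1}(z_1-\delta_0)+\Delta_{k_0k_1}(z_1-\delta_0,y_1)$. By (EC.4), its mean is at most

$$E[D_1]+E[\Delta_{k_0k_1}(Y-\delta_0,y_1)^+]+K_1\eta\,E[D-D_1].$$

The two bounds add up to $E[D]+E[\Delta_{k_0k_1}(Y-\delta_0,y_1)^+]$. Substituting in (EC.10) gives

$$E[g(R_A)]\ge E[G_{k_0}(Y-\delta_0)]-E[\Delta_{k_0k_1}(Y-\delta_0,y_1)^+]. \tag{EC.11}$$

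The right side no longer depends on $A$.

**Step 5: evaluating the bound.** By convexity, $G_{k_0}(Y-\delta_0)\ge G_{k_0}(Y)-K\delta_0f(Y)$. The positive part in (EC.11) equals $\Delta_{k_0k_1}(Y,\tau_1)^+$ when $\delta_0=\delta_1=0$, and it is always at most $K\eta f(Y)$. So by (EC.8),

$$E[g(R_A)]\ge E[G_{k_0}(Y)]-E[\Delta_{k_0k_1}(Y,\tau_1)^+]-K\eta^3E[f(Y)]. \tag{EC.12}$$

The variables $Y$, $k_0$, $k_1$ and $\tau_1$ are independent, and the density of $\tau_1$ is at most $\lambda$. By (EC.5), only $\tau_1\le m$ contributes to the middle term. Then (EC.6) and (4) give

$$\begin{aligned}E[\Delta_{k_0k_1}(Y,\tau_1)^+]&\le\frac{\lambda\theta}{2}\sum_{k,l}p_kp_lN_{kl}\,E\Big[f(Y)\big[((\beta_l-\beta_k)h(Y))^+\big]^2\Big]+K\eta^3E[f(Y)]\\&=\frac\kappa\lambda\,E[f(Y)h(Y)^2]+K\eta^3E[f(Y)].\end{aligned}$$

For $t\ge0$, the functions $f$ and $fh^2$ and their derivatives are bounded in absolute value by $Kw(0)e^{(\theta+\epsilon/2)t}$. Lemma 1 and integration by parts therefore yield

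$$E[G_{k_0}(Y)]=c_B\int_0^\infty w+O(w(0)),\qquad E[f(Y)]=\lambda c_B\int_0^\infty w+O(w(0)),$$

$$E[f(Y)h(Y)^2]=\lambda c_B\int_0^\infty\frac{w'^2}w+O(w(0)).$$

Inserting these in (EC.12), using (EC.3) and dividing by $c_B$ gives (5). ∎
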